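\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\def \EE {\mathbb{E}}
\def \PP {\mathbb{P}}
\def \cP {\mathcal{P}}
\def \cQ {\mathcal{Q}}
\def \cT {\mathcal{T}}
\def \cW {\mathcal{W}}
\def \one {\mathbf{1}}
\def \Var {\mathrm{Var}}
\def \Cov {\mathrm{Cov}}
\def \ve {\varepsilon}
\def \vj {v_{jack}}
\def \vi {v_{ijack}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Asymptotic Accuracy of the Jackknife Variance Estimator\\ for L-Statistics with Rough Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider trimmed L-statistics whose weight function and quantile density have
concave moduli of continuity $\omega$ and $\eta$. We prove that the jackknife
variance estimator is asymptotically normal throughout this class if and only
if $\int_0^1\omega'\eta'<\infty$, and that it attains the minimax rate whether
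or not the integral converges. The infinitesimal jackknife is equivalent to it
for all weights of modulus $\omega$ if and only if $\omega(t)=o(t^{1/2})$. We
also treat untrimmed weights and functions of the mean.
\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations from a law $p$ on the line.
Write $p_n$ for their empirical measure and $p_{ni}$ for the empirical measure
of the sample with $X_i$ left out. If a functional $T$ has influence function
$\phi_p$, the asymptotic variance of $n^{1/2}(T(p_n)-T(p))$ is ordinarily
$\sigma^2=\EE_p\phi_p^2$. The {\it jackknife} estimates $\sigma^2$ by
\[
 \vj \ = \ \frac1{n-1}\sum_{i=1}^n\big(Q_{ni}-\overline{Q_n}\big)^2,
 \qquad Q_{ni} \ = \ (n-1)\big[T(p_n)-T(p_{ni})\big],
\]
where $\overline{Q_n}$ is the average of the {\it pseudovalues} $Q_{ni}$. The
{\it infinitesimal jackknife} [Jae72] estimates it by
\[
 \vi \ = \ \EE_{p_n}\phi_{p_n}^2 .
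\]
We call the two {\it asymptotically equivalent} if $\vj-\vi=o_p(n^{-1/2})$. We
call $\vj$ {\it asymptotically normal} if $n^{1/2}(\vj-\sigma^2)$ has a
centered, possibly degenerate, Gaussian limit. Our main subject is the
L-functional
\begin{equation}\label{L}
 L(p) \ = \ \int_0^1P^{-1}(s)\,\ell(s)\,ds ,
\end{equation}
where $P$ is the cdf of $p$, $P^{-1}$ is its left-continuous inverse, and the
{\it weight} $\ell$ is a bounded Borel function on $[0,1]$. A weight is
{\it trimmed} if it vanishes near $0$ and $1$.

Gottlieb [Got01] proved equivalence and normality for trimmed $\ell$ when
$\ell'$ is H\"older of order greater than $1/2$ and $p$ has no atoms, and he
obtained parallel results for functions of the mean. Beran's theorem on twice
differentiable functionals [Ber84] covers a variant of (\ref{L}) when $\ell$ is
$C^1$ and $p$ has bounded support. The closest later work known to us is
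[Got03]. There it is shown, for the same variant, that $\vj-\vi=O_p(n^{-h})$
when $\ell$ itself is H\"older of order $h$. Normality of $\vj$ is then deduced
from a theorem of Gardiner and Sen [GS79] on $\vi$, for piecewise $C^1$ weights
and continuous, strictly increasing $P$. For the ordinary trimmed mean, $\vj$
is essentially the Winsorized variance, whose expansion is studied in [GH06].
All of these limit theorems concern weights that are at least piecewise smooth.
Normality for weights that are merely H\"older of order greater than $1/2$ is
asserted in [ST95, Section 2.2.3], but the argument is faulty [Got01, Got03].

We find that the answer depends on a balance between the weight and the
{\it quantile density} $q=(P^{-1})'$. Suppose that $\ell$ is trimmed and that
$\ell$ and $q$ have concave moduli of continuity $\omega$ and $\eta$, either
uniformly or in a pair of dual Lebesgue norms. Then $\vj$ is asymptotically
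normal provided that
\begin{equation}\label{Y}
 \int_0^1\omega'(t)\,\eta'(t)\,dt \ < \ \infty
\end{equation}
(Proposition~\ref{CLT}). In particular, if $q$ is Lipschitz then {\it every}
bounded measurable trimmed weight is allowed. The same proposition contains the
limit theorem of [Got01] for all $p$ and all Lipschitz differentiable $\ell$,
and it dispenses with trimming under a moment condition.

Condition (\ref{Y}) cannot be improved. If it fails, there is a weight for which
no estimator of $\sigma^2$ whatever is $n^{1/2}$-consistent at every law in the
class (Proposition~\ref{sharp}). Moreover, the jackknife attains the minimax
rate for every pair of moduli (Proposition~\ref{rate}). When $\ell$ and $q$ are
H\"older of orders $h$ and $\beta$, this rate is
\[
 n^{-1/2}\ \ \hbox{if } h+\beta>1,\qquad
 n^{-1/2}\log n\ \ \hbox{if } h+\beta=1,\qquad
 n^{-(h+\beta)/2}\ \ \hbox{if } h+\beta<1 .
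\]
These results cannot be reached by comparing $\vj$ with $\vi$, as was done in
[Got01, Got03]. Equivalence breaks down exactly at $h=1/2$, and below that
exponent $\vi$ can fail to be $n^{1/2}$-consistent while $\vj$ is
asymptotically normal (Proposition~\ref{ij}).

Several of our tools are borrowed. Trading smoothness of $\ell$ against
smoothness of $P$ is familiar from the limit theory of the L-statistic itself
[Sho72]. Conditions like (\ref{Y}), and the use of trigonometric series to show
that they are sharp, come from the theory of Stieltjes integration [You36,
Dya96]. Our choice of scales adapts a device of Oskolkov [Osk77] and Janson
[Jan81], and the lower bounds use Le Cam's two-point method. The step specific
to the jackknife is Lemma~\ref{three}, which lets a derivative be placed on
either $\ell$ or $q$.

Section~\ref{mean}, on functions of the mean, is elementary and is not used
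afterwards. Section~\ref{spacings} prepares for the main results, which occupy
Sections~\ref{Lstat} and~\ref{rough}. We do not consider unbounded weights or
the bootstrap. Standard facts on empirical processes and Hellinger distance may
be found in [vdV98].

\section{Functions of the mean}\label{mean}

Let $p$ have mean $m$ and finite variance $m_2$, and let $T(p)=g(m)$. In
[Got01, Got03], equivalence is derived from a global H\"older condition of order
$h>1/2$ on $g'$ and a moment of order $2+2h$. Local smoothness and fewer moments
suffice. When $h=1$, for instance, two moments replace four.

\begin{proposition}
Let $g$ be differentiable near $m$. Then $\vj$ and $\vi$ are asymptotically
equivalent if either
\begin{itemize}
\item[(a)] $g'$ is differentiable at the point $m$, or
\item[(b)] $g'$ is H\"older of order $h\in(1/2,1]$ near $m$, and $p$ has a finite
moment of order $(4+2h)/(1+2h)$.
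\end{itemize}
If (a) holds and $p$ has a finite fourth moment, then $\vj$ is asymptotically
normal with variance
$\Var\big[g'(m)^2(X_1-m)^2+2g'(m)g''(m)m_2X_1\big]$.
\end{proposition}

\noindent{\bf Proof}: \quad Put $y_i=X_i-\overline X$. Since the variance is
finite, $\max|y_i|=o_p(n^{1/2})$. The mean of $p_{ni}$ is
$\overline X-y_i/(n-1)$. Hence, with probability tending to one,
$Q_{ni}=g'(\xi_i)y_i$ for all $i$, where
$|\xi_i-\overline X|\le|y_i|/(n-1)$. Let $e_i=g'(\xi_i)-g'(\overline X)$. As
$\vi=g'(\overline X)^2n^{-1}\sum y_i^2$ and $\sum y_i=0$,
\begin{equation}\label{meanbound}
 \Big|\frac{n-1}{n}\vj-\vi\Big| \ \le \
 \frac1n\sum_{i=1}^n\big(2|g'(\overline X)|\,|e_i|+e_i^2\big)\,y_i^2 .
\end{equation}
In case (a), $g'(x)=g'(m)+g''(m)(x-m)+o(|x-m|)$. Since
$\overline X-m=O_p(n^{-1/2})$ and $\max|\xi_i-\overline X|=o_p(n^{-1/2})$, we get
$\max|e_i|=o_p(n^{-1/2})$, which suffices. In case (b), the right side of
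(\ref{meanbound}) is $O_p(n^{-1-h})\sum|y_i|^{2+h}$. The variable $|X_1|^{2+h}$
has a finite moment of order $1/(h+\frac12)<1$, so the sum is $o(n^{h+1/2})$
almost surely by the Marcinkiewicz--Zygmund law. This proves equivalence. The
last assertion follows on applying the delta method to $\vi$.
\hfill$\square$

\section{Step functions on uniform spacings}\label{spacings}

From now on $n\ge3$, and $a,b\in[1,\infty]$ satisfy $1/a+1/b=1$. The norm of
$L^a(0,1)$ is $\|\cdot\|_a$. Functions on $[0,1)$ are extended with period $1$
whenever they are translated. In this section ``Lipschitz'' refers to the
periodic extension, and $C$ denotes absolute constants.

Let $U_1,\ldots,U_n$ be independent and uniform on $(0,1)$, with empirical cdf
$F_n$. Define the cells
\[
 J_j=\Big[\frac{j-1}{n-1},\frac j{n-1}\Big]\quad(1\le j\le n-1),\qquad
 J_0=J_1,\qquad J_n=J_{n-1},
\]
so that $j/n\in J_j$ for $0\le j\le n$. Let $w_j(f)$ be the average of $f$ over
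$J_j$, and set
\[
 S_nf(s) \ = \ w_{nF_n(s)}(f),\qquad
 D \ = \ \sup_s|F_n(s)-s|+\frac1{n-1}.
\]
Thus $S_nf(s)$ is an average of $f$ over a cell contained in $[s-D,s+D]$. The
Dvoretzky--Kiefer--Wolfowitz inequality gives $\EE D^2\le C/n$. The error in the
pseudovalues of an L-statistic will turn out to be a process of the form
\[
 R[f,g](u) \ = \ \int_0^u(S_nf-f)(s)\,g(s)\,ds,\qquad 0\le u\le1 .
\]

\begin{lemma}\label{three}
Let $f$ and $g$ be bounded Borel functions. Then
\begin{align}
 \EE\|(S_nf-f)g\|_1 &\le C\|f\|_a\|g\|_b, \label{b0}\\
 \EE\|(S_nf-f)g\|_1 &\le Cn^{-1/2}\|f'\|_a\|g\|_b
   &&\hbox{if $f$ is Lipschitz,}\label{b1}\\
 \EE\|R[f,g]\|_2 &\le Cn^{-1/2}\big(\|f\|_a\|g'\|_b+\|fg\|_2\big)
   &&\hbox{if $g$ is Lipschitz.}\label{b2}
\end{align}
The bounds (\ref{b0}) and (\ref{b1}) also hold for $\EE\|R[f,g]\|_2$.
\end{lemma}

\noindent{\bf Proof}: \quad The last sentence follows from
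$|R[f,g]|\le\|(S_nf-f)g\|_1$.

Let $d_j$ be the length of the interval on which $F_n=j/n$. We may take
$d_j=E_j/E$, where $E_0,\ldots,E_n$ are independent standard exponentials with
sum $E$. In particular $\EE d_j^2\le2/n^2$. For $a<\infty$, Jensen's inequality
gives $\sum_j|w_j(f)|^a\le2n\|f\|_a^a$. Hence the random variable
$\|S_nf\|_a^a=\sum_j|w_j(f)|^ad_j$ has root mean square at most $3\|f\|_a^a$,
and so
\begin{equation}\label{Sn}
 \EE\|S_nf\|_a^2 \ \le \ 9\|f\|_a^2 .
\end{equation}
This is also true for $a=\infty$, and H\"older's inequality yields (\ref{b0}).

Write $f^*(s)=\int_{s-D}^{s+D}|f|$, so that $\|f^*\|_a\le2D\|f\|_a$. If $f$ is
Lipschitz then $|S_nf-f|\le(f')^*$, which yields (\ref{b1}).

If $g$ is Lipschitz then $|gS_nf-S_n(fg)|\le(g')^*\,S_n|f|$. By (\ref{Sn}) and
the H\"older and Cauchy--Schwarz inequalities,
\[
 \EE\|R[f,g]-R[fg,1]\|_\infty \ \le \ Cn^{-1/2}\|f\|_a\|g'\|_b .
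\]
It remains to show that $\EE\|R[z,1]\|_2\le Cn^{-1/2}\|z\|_2$ for $z=fg$. Put
$w_j=w_j(z)$ and $k=nF_n(u)$. Then $\int_0^uS_nz$ differs by at most
$|w_k|d_k\le(\sum w_j^2d_j^2)^{1/2}$ from
\[
 \sum_{j<k}w_jd_j \ = \ \frac1{n-1}\sum_{j<k}w_j
 \ + \ \frac1{n-1}\sum_{j<k}w_j(E_j-1)
 \ + \ \Big(1-\frac E{n-1}\Big)\sum_{j<k}w_jd_j .
\]
Since $\sum w_j^2\le2n\|z\|_2^2$, the expectation of
$(\sum w_j^2d_j^2)^{1/2}$ is at most $Cn^{-1/2}\|z\|_2$. The same bound holds for
the expected maximum over $k$ of the absolute value of the second term on the
right, by Doob's inequality. It holds for the third term too, by (\ref{Sn}) and
$\EE(1-E/(n-1))^2\le C/n$. The first term is $0$ if $k=0$, and is
$\int_{J_1}z+\int_0^{(k-1)/(n-1)}z$ otherwise. In both cases it differs from
$\int_0^uz$ by at most $(n-1)^{-1/2}\|z\|_2+z^*(u)$. As
$\|z^*\|_2\le2D\|z\|_2$, the proof is complete. \hfill$\square$

\medskip

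To share the derivative between $f$ and $g$, we decompose both along a common
sequence of scales.

\begin{definition}
A {\bf modulus} is a continuous, concave, nondecreasing function $\omega$ on
$[0,1]$ with $\omega(0)=0<\omega(1)$. The class $H_a^\omega$ consists of the
bounded Borel functions $f$ such that $\|f(\cdot+t)-f\|_a\le\omega(t)$ for
$0<t\le1$.
\end{definition}

The moving average $f^t(s)=t^{-1}\int_s^{s+t}f$ of a function
$f\in H_a^\omega$ is Lipschitz, and
\begin{equation}\label{steklov}
 \|f^t-f\|_a\le\omega(t),\qquad \|(f^t)'\|_a\le\omega(t)/t,\qquad
 \|f^t\|_\infty\le\|f\|_\infty .
\end{equation}
Given moduli $\omega$ and $\eta$, let $\gamma(t)=\omega(t)\eta(t)/t$. For
$0<t\le t'\le1$, write $t\ll t'$ if
\begin{equation}\label{ll}
 \omega(t)\le\frac{\omega(t')}2,\qquad \eta(t)\le\frac{\eta(t')}2,\qquad
 \frac{\omega(t)}t\ge2\frac{\omega(t')}{t'},\qquad
 \frac{\eta(t)}t\ge2\frac{\eta(t')}{t'} .
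\end{equation}

\begin{lemma}\label{scales}
Let $0<t\le t'\le1$.

(i) If $t\ll t'$, then $t\le t'/4$ and $\gamma(t')\le4\int_t^{t'}\omega'\eta'$.

(ii) If one of the relations (\ref{ll}) fails or is an equality, then
\[
 \int_t^{t'}\omega'\eta' \ \le \
 \frac{\min\{\omega(t')\eta(t),\,\omega(t)\eta(t')\}}t
 \ \le \ 2\gamma(t)+2\gamma(t').
\]
\end{lemma}

\noindent{\bf Proof}: \quad The first and third relations give $t\le t'/4$.
Since $\omega'$ and $\eta'$ are nonincreasing, Chebyshev's integral inequality
gives
$t'\int_t^{t'}\omega'\eta'\ge\int_t^{t'}\omega'\int_t^{t'}\eta'
\ge\omega(t')\eta(t')/4$. This proves (i).

On $(t,t')$ we have $\eta'\le\eta(t)/t$ and $\omega'\le\omega(t)/t$, whence the
first inequality of (ii). If $\omega(t)\ge\omega(t')/2$, then
$\omega(t')\eta(t)/t\le2\gamma(t)$. If $\eta(t)/t\le2\eta(t')/t'$, then
$\omega(t')\eta(t)/t\le2\gamma(t')$. The other two cases are symmetric.
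\hfill$\square$

\medskip

A {\it chain} is a finite or infinite sequence $t_0\gg t_1\gg\cdots$. The
{\it greedy chain} from $t_0$ takes $t_{j+1}$ to be the largest $t\ll t_j$, for
as long as there is one. By continuity, both parts of Lemma~\ref{scales} apply
to its consecutive terms. It is infinite if $\omega(t)/t$ and $\eta(t)/t$ are
both unbounded.

\begin{lemma}\label{key}
If $f\in H_a^\omega$, $g\in H_b^\eta$ and $0<t\le1$, then
\[
 \EE\big\|R[f,g]-R[f^t,g^t]\big\|_2 \ \le \ Cn^{-1/2}
 \Big\{\int_0^t\omega'\eta'+\|g\|_\infty\big(\|f\|_\infty\,\omega(t)\big)^{1/2}\Big\}.
\]
\end{lemma}

\noindent{\bf Proof}: \quad We may assume that the integral is finite. We may
also assume that $\omega(r)/r$ and $\eta(r)/r$ are unbounded. Indeed, choose
$s_k>0$ with $s_k+\omega(s_k)+\eta(s_k)\le2^{-k}$, and let
$\rho(r)=\sum_k\min\{r,s_k\}$. Then $\rho$ is a modulus, $\rho(r)/r$ is
unbounded, and $\int_0^1\rho'(\omega'+\eta'+\rho')<\infty$. The result for
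$\omega+\ve\rho$ and $\eta+\ve\rho$ therefore gives the general result as
$\ve\to0$.

Let $(t_j)$ be the greedy chain from $t_0=t$. Put $f_j=f^{t_j}$ and
$\Delta f_j=f_{j+1}-f_j$, and likewise for $g$. By (\ref{b0}) and
(\ref{steklov}), $\EE\|R[f_j,g_j]-R[f,g]\|_2\to0$. Hence, in this norm,
\[
 R[f,g]-R[f^t,g^t] \ = \ \sum_{j\ge0}
 \Big(R[f_j,\Delta g_j]+R[\Delta f_j,g_j]+R[\Delta f_j,\Delta g_j]\Big).
\]
By (\ref{steklov}), $\|\Delta f_j\|_a\le2\omega(t_j)$ and
$\|(\Delta f_j)'\|_a\le2\omega(t_{j+1})/t_{j+1}$, with similar bounds for
$\Delta g_j$. Also
\[
 \|\Delta f_j\|_2^2 \ \le \ \|\Delta f_j\|_\infty\|\Delta f_j\|_a
 \ \le \ 4\cdot2^{-j}\|f\|_\infty\,\omega(t).
\]
Apply (\ref{b1}) to the first term of the $j$th summand and (\ref{b2}) to the
second. To the third apply (\ref{b1}) if
$\omega(t_{j+1})\eta(t_j)\le\omega(t_j)\eta(t_{j+1})$, and (\ref{b2}) otherwise.
By Lemma~\ref{scales}(ii), the $j$th summand has expected $L^2$ norm at most
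\[
 Cn^{-1/2}\Big\{\gamma(t_j)+\gamma(t_{j+1})
 +2^{-j/2}\|g\|_\infty\big(\|f\|_\infty\,\omega(t)\big)^{1/2}\Big\}.
\]
Finally, $\sum_j\gamma(t_j)\le4\int_0^t\omega'\eta'$ by Lemma~\ref{scales}(i).
\hfill$\square$

\section{L-statistics}\label{Lstat}

Suppose that $\ell$ is trimmed or that $p$ has a finite mean. The influence
function of (\ref{L}) is
\[
 \phi_p(x) \ = \ -\int\ell(P(y))\big(\one\{x\le y\}-P(y)\big)\,dy .
\]
We use this formula to define $\sigma^2$ and $\vi$ whether or not $\ell$ is
continuous. Represent the data as $X_i=P^{-1}(U_i)$. Let $\mu$ be the measure on
$(0,1)$ with $\mu[s,t)=P^{-1}(t)-P^{-1}(s)$; it is the image of Lebesgue measure
under $P$. With $I(u,s)=\one\{s<u\}-\one\{s<1/2\}$, the function
$\phi=\phi_p\circ P^{-1}$ has mean zero on $(0,1)$ and satisfies
\[
 \phi(u) \ = \ \hbox{const}+\int I(u,s)\,\ell(s)\,\mu(ds).
\]
Put $G(s)=\int_s^1\phi(u)\,du$ and $\Gamma(s,t)=s\wedge t-st$. For trimmed
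weights we have
\begin{equation}\label{sigma}
 G(s)=\int\Gamma(s,t)\ell(t)\,\mu(dt),\qquad
 \sigma^2=\int\!\!\int\Gamma(s,t)\ell(s)\ell(t)\,\mu(ds)\mu(dt).
\end{equation}

The pseudovalues can be expressed through the spacings of the sample (cf.\
[PS82]). The ordered samples obtained by deleting $X_{(j)}$ and by deleting
$X_{(j+1)}$ differ only in the $j$th place. The corresponding pseudovalues
therefore differ by $w_j(\ell)(X_{(j+1)}-X_{(j)})$, while the corresponding
values of $\phi_{p_n}$ differ by $\ell(j/n)(X_{(j+1)}-X_{(j)})$. Now
$X_{(j+1)}-X_{(j)}=\mu\{F_n=j/n\}$, even if there are ties. Writing $\Var_n$ and
$\Cov_n$ for variance and covariance under the empirical law of the $U_i$, we
obtain
\begin{equation}\label{rep}
 \frac{n-1}n\,\vj=\Var_n(\phi+V_\ell),\qquad
 \vi=\Var_n(\phi+\widetilde V_\ell),
\end{equation}
where
\[
 V_f(u)=\int I(u,s)(S_nf-f)(s)\,\mu(ds),\qquad
 \widetilde V_f(u)=\int I(u,s)(f\circ F_n-f)(s)\,\mu(ds).
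\]
If $\nu$ is a signed measure on $(0,1)$ with finite total variation $\|\nu\|$,
and $V(u)=\nu(0,u)$, then
\begin{equation}\label{varcomp}
 \Var_nV=\int\!\!\int\Gamma(F_n(s),F_n(t))\,\nu(ds)\nu(dt),\qquad
 |\Var_nV-\Var\,V|\le2D\|\nu\|^2 .
\end{equation}
Here $\Var$ refers to Lebesgue measure on $(0,1)$, and the inequality holds
because $\Gamma$ is $1$-Lipschitz in each variable.

\begin{definition}\label{types}
Let $f$ be a bounded Borel function on $[0,1]$.

It is of {\bf type A} for $p$ if it is Lipschitz on $[0,1]$ and differentiable
$\mu$-almost everywhere, and either $f$ is trimmed or
$\int|x|^{4/3}p(dx)<\infty$.

It is of {\bf type B} for $p$ if it is trimmed, $\mu(ds)=q(s)ds$ on a
neighborhood of its support, and $f\in H_a^\omega$, $q\in H_b^\eta$ for some
conjugate $a,b$ and some moduli satisfying (\ref{Y}).
\end{definition}

A trimmed $C^1$ weight is of type A for every $p$. A trimmed Lipschitz weight
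that is piecewise $C^1$ is of type A if $P^{-1}$ is continuous at its corners. A
trimmed weight $f$ is of type B in each of the following cases:
\begin{itemize}
\item $f$ and $q$ are H\"older of orders $h$ and $\beta$, with $h+\beta>1$;
\item $f$ has bounded variation and $q$ is continuous (take $a=1$, $\omega$ linear);
\item $f$ is continuous and $q$ has bounded variation (take $b=1$, $\eta$ linear);
\item $f$ is arbitrary and $q$ is Lipschitz (take $a=1$, $\eta$ linear).
\end{itemize}
The conditions on $q$ are needed only near the support of $f$, since $q$ may be
multiplied by a smooth cutoff.

To a function $f$ of type A we associate
\[
 \zeta_f(u) \ = \ \int G(s)\big(\one\{u\le s\}-s\big)f'(s)\,\mu(ds),
\]
and to a function of type B we associate
\begin{equation}\label{zeta}
 \zeta_f=\lim_{t\to0}\zeta_{f,t}\ \hbox{ in }L^2(0,1),\qquad
 \zeta_{f,t}(u)=\int_0^1G(s)\big(\one\{u\le s\}-s\big)(f^t)'(s)\,q^t(s)\,ds .
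\end{equation}

\begin{proposition}\label{CLT}
Suppose that $\ell=f_1+\cdots+f_k$, where each term is of type A or B for $p$.
Suppose also that $\EE_p\phi_p^4<\infty$, as is the case if $\ell$ is trimmed or
$p$ has a finite fourth moment. Then the $\zeta_{f_j}$ are well defined, and
\begin{equation}\label{linear}
 \vj-\sigma^2=\frac1n\sum_{i=1}^n\psi(U_i)+o_p(n^{-1/2}),\qquad
 \psi=\phi^2-\sigma^2+2\sum_{j=1}^k\zeta_{f_j}.
\end{equation}
Consequently $\vj$ is asymptotically normal with variance $\|\psi\|_2^2$. If each
term of type B has finite $r$-variation for some $r\in[1,2)$, then $\vj$ and
$\vi$ are asymptotically equivalent.
\end{proposition}

\noindent{\bf Proof}: \quad We have
$\Var_n\phi=n^{-1}\sum\phi(U_i)^2+O_p(1/n)$, and $V_f$ is linear in $f$. By
(\ref{rep}), the expansion (\ref{linear}) will follow if each term $f$ satisfies
\begin{equation}\label{goal}
 \Var_nV_f=o_p(n^{-1/2}),\qquad
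 \Cov_n(\phi,V_f)=\frac1n\sum_{i=1}^n\zeta_f(U_i)+o_p(n^{-1/2}).
\end{equation}
Note that
\begin{equation}\label{cov}
 \Cov_n(\phi,V_f)=\int G_n\,(S_nf-f)\,d\mu,\qquad
 G_n(s)=\Cov_n\big(\phi,I(\cdot,s)\big).
\end{equation}

We shall use the following linearization for both types. If $f$ has Lipschitz
constant $\Lambda$, $\nu$ is a fixed finite signed measure, and $f$ is
differentiable $|\nu|$-almost everywhere, then
\begin{equation}\label{lin}
 \int(S_nf-f)\,d\nu \ = \ \int f'(s)(F_n(s)-s)\,\nu(ds)+o_p(n^{-1/2}).
\end{equation}
To see this, let $\rho(s,d)\le2\Lambda$ be the supremum of
$|f(x)-f(s)-f'(s)(x-s)|/|x-s|$ over $0<|x-s|\le d$. The two integrands differ by
at most $\Lambda/(n-1)+D\rho(s,D)$, and $\int\rho(s,d)\,|\nu|(ds)\to0$ as
$d\to0$ by dominated convergence.

\smallskip
{\it Terms of type A.} If $f$ is trimmed, let $\mu_0$ be the restriction of
$\mu$ to a compact subinterval of $(0,1)$ whose interior contains the support of
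$f$. Otherwise let $\mu_0=\mu$. With probability tending to one, $\mu$ may be
replaced by $\mu_0$ in $V_f$ and in (\ref{cov}). The function
$K(u)=\int|I(u,s)|\,\mu_0(ds)$ is bounded in the first case and equals
$|P^{-1}(u)-P^{-1}(1/2)|$ in the second, so $K\in L^{4/3}$. Since
$|S_nf-f|\le\Lambda D$, the Marcinkiewicz--Zygmund law gives
\[
 \Var_nV_f \ \le \ \frac{\Lambda^2D^2}n\sum_{i=1}^nK(U_i)^2
 \ = \ O_p(n^{-2})\,o_p(n^{3/2}) \ = \ o_p(n^{-1/2}).
\]
Both $K$ and $\phi K$ are integrable, because $\phi\in L^4$. Hence
$G\in L^1(\mu_0)$, and $G_n\to G$ in $L^1(\mu_0)$ almost surely, by the law of
large numbers in that separable Banach space. Replacing $G_n$ by $G$ in
(\ref{cov}) thus costs $o_p(n^{-1/2})$. Now (\ref{lin}) with $d\nu=G\,d\mu_0$
completes the proof of (\ref{goal}).

\smallskip
{\it Terms of type B.} With probability tending to one, $S_nf$ vanishes outside
the neighborhood on which $\mu(ds)=q(s)ds$. Then $V_f$ and $R[f,q]$ differ by a
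constant. Let $\tau_n=\|(S_nf-f)q\|_1$. Applying (\ref{b0}) to $f-f^t$ and
(\ref{b1}) to $f^t$, and letting $n\to\infty$ and then $t\to0$, shows that
$\EE\tau_n\to0$. By Lemma~\ref{key} and (\ref{Y}),
\begin{equation}\label{et}
 n^{1/2}\,\EE\big\|R[f,q]-R[f^t,q^t]\big\|_2 \ \le \ e(t)
\end{equation}
for a finite function $e$, independent of $n$, that tends to $0$ with $t$. For
$t=1$ the average $f^t$ is constant, so that $R[f^t,q^t]=0$. Thus
$\|R[f,q]\|_2=O_p(n^{-1/2})$, and by (\ref{varcomp})
\[
 \Var_nR[f,q] \ \le \ \|R[f,q]\|_2^2+2D\tau_n^2 \ = \ o_p(n^{-1/2}).
\]

The functions $\phi\one_{(s,1)}$ form a Donsker class, so
$\sup|G_n-G|=O_p(n^{-1/2})$. Replacing $G_n$ by $G$ in (\ref{cov}) therefore
costs $O_p(n^{-1/2})\tau_n$. By Fubini's theorem,
\[
 n^{1/2}\Cov_n(\phi,V_f)=Z_n+o_p(1),\qquad
 Z_n=n^{1/2}\!\int_0^1G\,(S_nf-f)\,q\,ds=n^{1/2}\!\int_0^1\phi\,R[f,q]\,du .
\]
Define $Z_{n,t}$ like $Z_n$, with $f^t,q^t$ in place of $f,q$. Then (\ref{et}),
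and (\ref{lin}) with $\nu(ds)=Gq^t\,ds$, give for each fixed $t$
\begin{equation}\label{Znt}
 \EE|Z_n-Z_{n,t}|\le\sigma e(t),\qquad
 Z_{n,t}=n^{-1/2}\sum_{i=1}^n\zeta_{f,t}(U_i)+o_p(1).
\end{equation}
Each $\zeta_{f,t}$ is bounded and has mean zero. So $Z_{n,t}-Z_{n,t'}$ has a
centered normal limit with standard deviation
$\|\zeta_{f,t}-\zeta_{f,t'}\|_2$, and Fatou's lemma gives
\[
 (2/\pi)^{1/2}\,\|\zeta_{f,t}-\zeta_{f,t'}\|_2 \ \le \ \sigma\big(e(t)+e(t')\big).
\]
Hence the limit (\ref{zeta}) exists and has mean zero. By (\ref{Znt}), the
difference $Z_n-n^{-1/2}\sum\zeta_f(U_i)$ is $o_p(1)$ plus a variable whose mean
absolute value is at most $\sigma e(t)+\|\zeta_{f,t}-\zeta_f\|_2$. Letting
$t\to0$ proves (\ref{goal}), and with it (\ref{linear}).

\smallskip
{\it Equivalence.} It suffices to prove (\ref{goal}) with $\widetilde V_f$ in
place of $V_f$. For type A the argument above applies unchanged to $f\circ F_n$.
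For type B, $|w_j(f)-f(j/n)|$ is at most the oscillation of $f$ on $J_j$. By
H\"older's inequality these oscillations sum to $O(n^{1-1/r})$. Since
$\EE d_j=1/(n+1)$, we get $\EE\|(S_nf-f\circ F_n)q\|_1=O(n^{-1/r})$. Hence
$\sup|V_f-\widetilde V_f|=o_p(n^{-1/2})$, which is enough. \hfill$\square$

\medskip

For smooth trimmed $\ell$, the parts $\phi^2-\sigma^2$ and $2\zeta_\ell$ of
$\psi$ produce the Gaussian variables called $Y$ and $Z$ in [Got01]. Allowing
sums makes the hypotheses local. The weight of the trimmed mean, for example, is
a smooth function plus two terms of bounded variation supported near the
trimming points. Both conclusions therefore hold for it as soon as $P^{-1}$ is
$C^1$ near those two points.

\section{Trimmed L-statistics with rough weights}\label{rough}

Fix $0<\alpha<1/2$, conjugate exponents $a,b$, and moduli $\omega,\eta$, which
need not satisfy (\ref{Y}). Let $\cW$ be the set of weights
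$\ell\in H_a^\omega$ with $|\ell|\le1$ that vanish outside $[\alpha,1-\alpha]$.
Let $\cP$ be the set of laws such that $\mu(ds)=q(s)ds$ on
$[\alpha/2,1-\alpha/2]$ for some $q\in H_b^\eta$ with $0\le q\le2$. Positive
constants $c,C,\ldots$ may now depend on $\alpha$, $\omega$ and $\eta$.

We first construct the weights and laws used in the lower bounds. Let
$\lambda_t=2\pi\lceil1/t\rceil$. Then $2\pi/t\le\lambda_t\le4\pi/t$, and
$\lambda_t\ge2\lambda_{t'}$ if $t\ll t'$. For a chain $\cT$ set
\[
 A_\cT(s)=\sum_{t\in\cT}\frac{\omega(t)}{4\omega(1)}\cos(\lambda_ts),\qquad
 B_\cT(s)=\sum_{t\in\cT}\frac{\eta(t)}{4\eta(1)}\sin(\lambda_ts).
\]
By (\ref{ll}), the coefficients of each series sum to at most $1/2$. Moreover,
for $0<r\le1$,
\[
 \sum_{t\in\cT}\omega(t)\min\{2,\lambda_tr\} \ \le \
 2\sum_{t<r}\omega(t)+4\pi r\sum_{t\ge r}\frac{\omega(t)}t
 \ \le \ (4+8\pi)\,\omega(r).
\]
Thus $A_\cT\in H_\infty^{C\omega}$, and likewise $B_\cT\in H_\infty^{C\eta}$. Fix
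a smooth nonzero $\chi$ supported in $[\alpha,1-\alpha]$, with $0\le\chi\le1$.
For a small constant $\kappa>0$ and every chain $\cT$, the weight
\[
 \ell_\cT \ = \ \kappa\,\chi\,(1+A_\cT)
\]
is continuous and belongs to $\cW\cap H_\infty^\omega$.

Let $\cQ$ be the set of continuous periodic $q\in H_\infty^\eta$ with
$1/2\le q\le2$. Fix a smooth $\chi_1$, compactly supported in $(0,1)$ and equal
to $1$ on $[\alpha/2,1-\alpha/2]$, and put $\theta_0=1/(2\|\chi_1'\|_\infty)$.
For $q\in\cQ$ and $0\le\theta\le\theta_0$, let $p_{q,\theta}$ be the law with
quantile function
\[
 s \ \longmapsto \ \int_0^{s+\theta\chi_1(s)}q(x)\,dx .
\]
This law is carried by a compact interval, on which it has a continuous positive
density. Its quantile density on $[\alpha/2,1-\alpha/2]$ is $q(s+\theta)$, so it
belongs to $\cP$. Write $\sigma^2(q,\theta)$ and $G_\theta$ for the quantities
(\ref{sigma}) at this law.

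\begin{lemma}\label{lower}
There are positive constants $c_0\le1/12$, $c_1$ and $C_1$ such that the
following hold for every chain $\cT$, the weight $\ell=\ell_\cT$, every
$q\in\cQ$, and all $\theta,\theta',\theta_*\in[0,\theta_0]$.

(i) If $|\theta-\theta'|\le c_0n^{-1/2}$, then under one of the laws
$p_{q,\theta}$, $p_{q,\theta'}$ any given estimator of $\sigma^2$ from $n$
observations errs by at least
$\frac12|\sigma^2(q,\theta)-\sigma^2(q,\theta')|$ with probability at least $1/4$.

(ii) $G_\theta\ell\ge0$ and $c_1\le\int_0^1G_\theta\ell\le C_1$.

(iii) Let $q=q_*+\ve B_{\cT'}(\cdot-\theta_*)$, where $q_*$ is $C^1$, $\ve>0$,
and $\cT'\subset\cT$ is finite and nonempty. If
$0\le\theta-\theta_*\le\frac1{12}\min\cT'$, then
\[
 \frac{\partial}{\partial\theta}\sigma^2(q,\theta) \ \ge \
 2\int_0^1G_\theta(s)\ell(s)q_*'(s+\theta)\,ds
 +\ve\Big(c_1\sum_{t\in\cT'}\gamma(t)-C_1\Big).
\]
\end{lemma}

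\noindent{\bf Proof}: \quad (i) The density of $U_1+\theta\chi_1(U_1)$ on $(0,1)$
is at least $2/3$ and is uniformly Lipschitz in $\theta$. The law $p_{q,\theta}$
is the image of this density under a map that does not involve $\theta$. The
Hellinger distance between $p_{q,\theta}$ and $p_{q,\theta'}$ is therefore at
most $C|\theta-\theta'|$. So the total variation distance between their $n$-fold
products is at most $Cn^{1/2}|\theta-\theta'|$, which is at most $1/2$ if $c_0$
is small. The events that the estimator lies strictly within half the gap of one
or the other value of $\sigma^2$ are disjoint. Their probabilities under the
respective laws thus sum to at most $3/2$.

(ii) This follows from (\ref{sigma}), since $\kappa\chi/2\le\ell\le1$ and
$1/2\le q\le2$. For the same reasons the function $g=\kappa\chi G_\theta$ has
Lipschitz constant at most $C$ and satisfies $\int_0^1g\ge c$.

(iii) By (\ref{sigma}) the derivative equals
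$2\int G_\theta(s)\ell(s)q'(s+\theta)ds$. The contribution of $t\in\cT'$ to it is
\[
 \frac{\ve\,\eta(t)\lambda_t}{2\eta(1)}\int_0^1g(s)\,\big(1+A_\cT(s)\big)
 \cos\big(\lambda_t(s+\theta-\theta_*)\big)\,ds .
\]
Expand the product of the last two factors into a cosine series. Its constant
term is $\omega(t)\cos(\lambda_t(\theta-\theta_*))/(8\omega(1))$. This is at
least $\omega(t)/(16\omega(1))$, because
$0\le\lambda_t(\theta-\theta_*)\le\pi/3$. The other terms have frequencies at
least $\lambda_t/2$, and their coefficients sum to at most $3/2$. Integration by
parts bounds their total integral against $g$ by $C/\lambda_t$. So $t$
contributes at least $\ve(c\gamma(t)-C\eta(t))$, and
$\sum_{t\in\cT'}\eta(t)\le2\eta(1)$. \hfill$\square$

\medskip

We can now determine the accuracy of the jackknife. With $\delta=n^{-1/2}$, put
\[
 r_n \ = \ \delta+\omega(\delta)\eta(\delta)+\delta\int_\delta^1\omega'\eta' .
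\]
The last term is at most $\omega(1)\eta(\delta)$, so $r_n\to0$. The moduli
$\omega(t)=t^h$ and $\eta(t)=t^\beta$ give the three rates displayed in the
Introduction.

\begin{proposition}\label{rate}
For all sufficiently large $n$,
\[
 c\,r_n \ \le \ \sup_{\ell\in\cW}\,\inf_{\hat v}\,\sup_{p\in\cP}
 \EE_p\big[|\hat v-\sigma^2|\wedge1\big]
 \ \le \ \sup_{\ell\in\cW}\,\sup_{p\in\cP}
 \EE_p\big[|\vj-\sigma^2|\wedge1\big] \ \le \ C\,r_n ,
\]
where the infimum is over all estimators based on $n$ observations, including
those that depend on $\ell$, $\omega$ and $\eta$.
\end{proposition}

\noindent{\bf Proof}: \quad We begin with the upper bound. By (\ref{steklov}),
$\ell^\delta\in H_a^{\omega_\delta}$ for the modulus
$\omega_\delta(t)=\min\{\omega(t),t\omega(\delta)/\delta\}$, and similarly
$q^\delta\in H_b^{\eta_\delta}$. Since
$\int_0^1\omega_\delta'\eta_\delta'=\gamma(\delta)+\int_\delta^1\omega'\eta'$,
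Lemma~\ref{key} with $t=1$ gives $\EE\|R[\ell^\delta,q^\delta]\|_2\le Cr_n$. The
rest of $R[\ell,q]$ is
\[
 R[\ell-\ell^\delta,q-q^\delta]+R[\ell^\delta,q-q^\delta]+R[\ell-\ell^\delta,q^\delta].
\]
By (\ref{b0}), (\ref{b1}) and (\ref{b2}) respectively, each of these terms has
expected norm at most $C(\omega(\delta)\eta(\delta)+\delta)$. Hence
$\EE\|R[\ell,q]\|_2\le Cr_n$.

On the event $D<\alpha/2$, the functions $\phi+V_\ell$, $\phi+R[\ell,q]$ and
$u\mapsto\int_0^uqS_n\ell$ agree up to constants. As $|qS_n\ell|\le2$ and
$|q\ell|\le2$, relations (\ref{rep}) and (\ref{varcomp}) show that on this event
\[
 |\vj-\sigma^2| \ \le \ C\big(\|R[\ell,q]\|_2+D\big).
\]
The complementary event has probability at most $C/n$, and the upper bound
follows.

For the lower bound, let $t_0>\cdots>t_k$ be those terms of the greedy chain from
$t_0=1$ that are at least $\delta$. The relation $\delta\ll t_k$ fails, so
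Lemma~\ref{scales}(ii) gives
\[
 r_n/\delta \ \le \ 1+3\gamma(\delta)+4\sum_{j\le k}\gamma(t_j).
\]
Thus one of the two chains $\cT=\{\delta\}$ and $\cT=\{t_0,\ldots,t_k\}$
satisfies $r_n\le7\delta(1+\sum_\cT\gamma)$. Take $\ell=\ell_\cT$. Fix a smooth
periodic $\xi$ with $\xi'=1$ on $[\alpha/2,1-\alpha/2]$, and let
$q=1+\ve_1\xi+\ve B_\cT$. Here the constants $\ve_1,\ve>0$ are chosen so that
$q\in\cQ$ for every chain and $\ve C_1\le\ve_1c_1$. For large $n$ we have
$c_0\delta\le\min\{\theta_0,\alpha/2\}$. Parts (ii) and (iii) of
Lemma~\ref{lower}, with $\theta_*=0$ and $\cT'=\cT$, then give
\[
 \sigma^2(q,c_0\delta)-\sigma^2(q,0) \ \ge \
 c_0c_1\delta\Big(\ve_1+\ve\sum_{t\in\cT}\gamma(t)\Big) \ \ge \ c\,r_n .
\]
Part (i) finishes the proof. \hfill$\square$

\medskip

In the preceding proof the weight and the laws vary with $n$. When (\ref{Y})
fails, the loss of the rate $n^{-1/2}$ is already visible at a fixed weight and
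a fixed law.

\begin{proposition}\label{sharp}
The estimator $\vj$ is asymptotically normal for all $\ell\in\cW$ and $p\in\cP$
if and only if (\ref{Y}) holds. If (\ref{Y}) fails, there is a continuous
$\ell\in\cW\cap H_\infty^\omega$ such that, for every sequence of estimators
$\hat v_n$, the sequence $n^{1/2}(\hat v_n-\sigma^2)$ fails to be tight under
some law $p_{q,\theta}$.
\end{proposition}

\noindent{\bf Proof}: \quad Sufficiency is contained in Proposition~\ref{CLT}.
Suppose that (\ref{Y}) fails. Then $\omega'$ and $\eta'$ are both unbounded, so
the greedy chain $\cT$ from $1$ is infinite, and $\sum_\cT\gamma=\infty$ by
Lemma~\ref{scales}(ii). Take $\ell=\ell_\cT$. Give $\cQ$ the uniform metric, so
that $\cQ\times[0,\theta_0]$ is complete, and set
\[
 \Omega_k=\Big\{(q,\theta):\ \PP_{q,\theta}\big(n^{1/2}|\hat v_n-\sigma^2(q,\theta)|>k\big)\le1/5
 \ \hbox{ for all }n\ge k\Big\}.
\]
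The quantile function of $p_{q,\theta}$ depends continuously on $(q,\theta)$ in
$C^1[0,1]$, and its derivative is at least $1/4$. By Scheff\'e's lemma,
$p_{q,\theta}$ depends continuously on $(q,\theta)$ in total variation. Since
$\sigma^2(q,\theta)$ is also continuous, each $\Omega_k$ is closed. If tightness
held at every point, these sets would cover the space. By Baire's theorem some
$\Omega_k$ would then contain a nonempty open set $O$.

Every $q\in\cQ$ is a uniform limit of functions $(1-\ve')q^t+\ve'$ with
$\ve',t\to0$. So $O$ contains a point $(q_*,\theta_*)$ such that
$\theta_*<\theta_0$, $q_*$ is $C^1$ with values in $(1/2,2)$, and
$q_*\in H_\infty^{(1-\ve')\eta}$ for some $\ve'\in(0,1)$. We can therefore fix
$\ve>0$ so that, for every finite $\cT'\subset\cT$, the function
$q=q_*+\ve B_{\cT'}(\cdot-\theta_*)$ lies in $\cQ$ and $(q,\theta)\in O$ for
$\theta_*\le\theta\le\theta_*+\ve$. Now choose $\cT'$ so large that
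\[
 \ve\Big(c_1\sum_{t\in\cT'}\gamma(t)-C_1\Big)-2C_1\|q_*'\|_\infty \ \ge \ 3k/c_0 .
\]
For large $n$, both $(q,\theta_*)$ and $(q,\theta_*+c_0n^{-1/2})$ lie in $O$. By
parts (ii) and (iii) of Lemma~\ref{lower}, the values of $\sigma^2$ at these
points differ by at least $3kn^{-1/2}$. By part (i), one of the points is not in
$\Omega_k$, a contradiction. \hfill$\square$

\medskip

In particular, for the functional (\ref{L}), a H\"older condition of order
$h\in(1/2,1)$ on a trimmed weight ensures normality of $\vj$ if $q$ is H\"older
of order $1/2$. It does not ensure even $n^{1/2}$-consistency if $q$ is only
H\"older of order $1-h$. We turn finally to the infinitesimal jackknife, for
which smoothness of $q$ cannot compensate for roughness of $\ell$.

\begin{proposition}\label{ij}
Let $\omega$ be a modulus. The estimators $\vj$ and $\vi$ are asymptotically
equivalent for every $p$ and every continuous trimmed $\ell\in H_\infty^\omega$
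if and only if $\omega(t)=o(t^{1/2})$ as $t\to0$. Otherwise equivalence fails for
the uniform law and some such $\ell$, although $\vj$ is asymptotically normal.
If $\omega(t)/t^{1/2}$ is unbounded, this $\ell$ can be chosen so that
$n^{1/2}(\vi-\sigma^2)$ is not tight.
\end{proposition}

\noindent{\bf Proof}: \quad Sufficiency is essentially the estimate of [Got03].
We have $|S_n\ell-\ell\circ F_n|\le\omega(1/(n-1))$. Almost surely, both
functions vanish outside a fixed compact subinterval of $(0,1)$ for large $n$.
Hence (\ref{rep}) gives $\vj-\vi=O(\omega(1/n))$ almost surely.

Now suppose that $M=\limsup_{t\to0}\omega(t)/t^{1/2}\in(0,\infty]$. Since
$\omega$ is monotone, there are integers $n_k\uparrow\infty$ with
$n_k^{1/2}\omega(1/n_k)\to M$. Also $\omega(t)/t\to\infty$. Passing to a
subsequence, we may assume that $\cT=\{1/n_k\}$ is a chain for the pair
$(\omega,\omega)$, and that
\[
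 \sum_{i<k}n_i\le n_k^{1/4},\qquad \omega(1/n_{k+1})\le1/n_k .
\]
Let $p$ be uniform on $(0,1)$ and, with $\kappa'=\kappa/(4\omega(1))$, let
\[
 \ell(s)=\ell_\cT(s)=\kappa\chi(s)+\kappa'\chi(s)\sum_i\omega(1/n_i)\cos(2\pi n_is).
\]
The quantile density is constant, so $\vj$ is asymptotically normal by
Proposition~\ref{CLT}.

Take $n=n_k$. The term $\kappa\chi$ and the terms with $i<k$ together have
Lipschitz constant $O(n^{1/4})$. The terms with $i>k$ sum to $O(1/n)$. The $k$th
term equals $\kappa'\omega(1/n)\chi(j/n)$ at $j/n$. Its average over $J_j$ is
$O(1/n)$, because the length of $J_j$ exceeds one period of the cosine by
$O(n^{-2})$. Thus, uniformly in $j$,
\[
 \ell(j/n)-w_j(\ell) \ = \ \kappa'\omega(1/n)\chi(j/n)+O(n^{-3/4}).
\]
By (\ref{rep}) and (\ref{varcomp}), along the sequence $n=n_k$,
\begin{align*}
 \vi-\frac{n-1}n\vj
 &=\int\!\!\int\Gamma(F_n(s),F_n(t))\,(\ell\circ F_n-S_n\ell)(s)\,
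   (\ell\circ F_n+S_n\ell)(t)\,ds\,dt\\
 &=\omega(1/n)\Big\{2\kappa'\int\!\!\int\Gamma(s,t)\chi(s)\ell(t)\,ds\,dt+o_p(1)\Big\}
   +O(n^{-3/4}).
\end{align*}
The last double integral is positive. Hence $n_k^{1/2}(\vi-\vj)$ tends in
probability to a positive multiple of $M$, which proves the remaining
assertions. \hfill$\square$

\section{References}

\begin{description}
\item[{[Ber84]}] R. Beran. Jackknife approximations to bootstrap estimates.
{\it Ann. Statist.} 12: 101--118, 1984.

\item[{[Dya96]}] A. M. D'yachkov. On the existence of the Stieltjes integral.
{\it Dokl. Akad. Nauk} 350, 1996.

\item[{[GS79]}] J. C. Gardiner and P. K. Sen. Asymptotic normality of a variance
estimator of a linear combination of a function of order statistics.
{\it Z. Wahrsch. Verw. Gebiete} 50: 205--221, 1979.

\item[{[Got01]}] A. D. Gottlieb. Asymptotic accuracy of the jackknife variance
estimator for certain smooth statistics. arXiv:math/0109002, 2001.

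\item[{[Got03]}] A. D. Gottlieb. Asymptotic equivalence of the jackknife and
infinitesimal jackknife variance estimators for some smooth statistics.
arXiv:math/0301363, 2003.

\item[{[GH06]}] N. Gribkova and R. Helmers. The empirical Edgeworth expansion
for a Studentized trimmed mean. {\it Math. Methods Statist.} 15: 61--87, 2006.
arXiv:1106.2219.

\item[{[Jae72]}] L. A. Jaeckel. The infinitesimal jackknife. Bell Laboratories
Memorandum MM 72-1215-11, 1972.

\item[{[Jan81]}] S. Janson. Minimal and maximal methods of interpolation.
{\it J. Funct. Anal.} 44: 50--73, 1981.

\item[{[Osk77]}] K. I. Oskolkov. Approximation properties of summable functions
on sets of full measure. {\it Math. USSR-Sbornik} 32, 1977.

\item[{[PS82]}] W. C. Parr and W. R. Schucany. Jackknifing L-statistics with
smooth weight functions. {\it J. Amer. Statist. Assoc.} 77: 629--638, 1982.

\item[{[ST95]}] J. Shao and D. Tu. {\it The Jackknife and Bootstrap}. Springer,
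New York, 1995.

\item[{[Sho72]}] G. R. Shorack. Functions of order statistics.
{\it Ann. Math. Statist.} 43: 412--427, 1972.

\item[{[vdV98]}] A. W. van der Vaart. {\it Asymptotic Statistics}. Cambridge
University Press, 1998.

\item[{[You36]}] L. C. Young. An inequality of the H\"older type, connected with
Stieltjes integration. {\it Acta Math.} 67: 251--282, 1936.
\end{description}

\end{document}
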